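# Tractable Causes in the Structural-Model Approach: A Short Proof by Variable Elimination

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we give a short, self-contained proof of Eiter and Lukasiewicz's theorem that weak and actual causes can be decided in polynomial time in causal models with bounded domains and a decomposition of bounded width. We express the definition of weak cause as a choice among pairs of local constraints, and then eliminate the variables one at a time. The argument also covers explanations, and it extends the result on causes to bounded treewidth.

## 1 INTRODUCTION

Structural equations give a precise meaning to the question of what caused an observed event. Halpern and Pearl [7, 8] used them to define causes and explanations. Their definition asks for *some* contingency under which *all* interventions of a certain kind preserve the effect, and deciding it is $\Sigma_2^P$-complete [4]. We use one of their examples throughout.

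**Example 1.1** *(arsonists)* The binary variables $A_1$ and $A_2$ record whether each of two arsonists drops a match. The forest burns according to $B=A_1\vee A_2$, and in fact both matches are dropped. Then $A_1=1$ causes $B=1$, because the fire depends on $A_1$ under the contingency $A_2=0$. □

Eiter and Lukasiewicz [5, Theorem 5.2] proved that deciding causes is tractable if domains are bounded and the relevant part of the causal graph decomposes into a chain of bounded blocks. This is their main result, and it contains their results on causal trees and layered graphs. They derive it from three other theorems: actual causes are singletons, weak causes are preserved in a reduced causal model, and weak causes are characterized by relations $R^i$ defined recursively along the chain. The journal version [6] also combines model reduction with this characterization. We know of no other proof.

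Our contributions are as follows:

- We prove the tractability theorem without those three theorems. The proof consists of Lemma 3.1, which involves no decomposition, Lemma 3.2, which involves no causality, and an elimination order (Theorem 4.1). Because the two concerns are separated, no invariant about interventions has to be carried along the chain. Each step is correct simply because $\exists A$ can be moved past a conjunct that does not mention $A$.
- We recover the results on explanations. For completeness, we also give a short derivation of the characterization by the $R^i$ [5, Theorem 5.1], which the main proof does not use.
- We show that the same two lemmas decide causes under bounded treewidth. This covers strictly more models and needs no decomposition in the input.

Several ingredients come from earlier work. The constraint "obey the equation or keep the actual value" appears in the SAT encoding of Ibrahim, Rehwald, and Pretschner [11], for binary models and Halpern's later, modified definition. Restricting attention to paths from cause to effect is an idea of Halpern and Pearl [7] and Hopkins [9], extended in [5]; here it takes one paragraph of Lemma 3.1. Variable elimination is classical [3]. Chen [2] handled quantifier alternation by eliminating over sets of constraints, and Lemma 3.2 is an elementary instance of that idea (see [12] for other applications of Chen's result). The elimination order is the one Hopkins [10, Theorem 9] used to bound the treewidth of decomposable graphs. What we add is the encoding by pairs, which makes these tools apply directly to weak causes.

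## 2 PRELIMINARIES

Every variable $A$ has a finite nonempty domain $D(A)$. For a set $Y$ of variables, $D(Y)$ is the set of assignments to $Y$. We write $y|Z$ for a restriction, and $yz$ for the union of assignments to disjoint sets.

### 2.1 CAUSAL MODELS

A *causal model* $M=(U,V,F)$ has finite sets $U$ of exogenous and $V$ of endogenous variables. Each $A\in V$ has a function $F_A\colon D(PA_A)\to D(A)$, where $PA_A\subseteq (U\cup V)\setminus\{A\}$. By the *parents* of $A$ we always mean the members of $PA_A\cap V$. The graph $G_V(M)$ on $V$ has an arrow to each variable from each of its parents. As in [5], this graph is acyclic and the $F_A$ can be evaluated in polynomial time. Paths are directed and may have length zero.

Fix a context $u\in D(U)$, and write $f_A(v)=F_A(uv|PA_A)$ for $v\in D(V)$. An *intervention* is an assignment $s$ to some $Y\subseteq V$. It determines a unique $v\in D(V)$ with $v|Y=s$ and $v(A)=f_A(v)$ for all $A\notin Y$. We denote $v|Z$ by $Z_s(u)$.

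An *event* $\phi$ is a Boolean combination of statements $A=c$, and $\phi_s(u)$ means that $V_s(u)$ satisfies $\phi$. Empty subscripts are omitted. We write $a=V(u)$ for the *actual* values.

### 2.2 WEAK AND ACTUAL CAUSES

For $X\subseteq V$ and $x\in D(X)$, we call $X=x$ a *weak cause* of $\phi$ under $u$ if:

**AC1.** $x=a|X$, and $a$ satisfies $\phi$.

**AC2.** There are $\bar x\in D(X)$, $W\subseteq V\setminus X$, and $w\in D(W)$ such that

(a) $\phi_{\bar xw}(u)$ fails, and

(b) $\phi_{xw\hat Z(u)}(u)$ holds for every $\hat Z\subseteq V\setminus(X\cup W)$.

It is an *actual cause* if, in addition, no $X'=x|X'$ with $X'\subsetneq X$ is a weak cause.

## 3 PAIRS OF CONSTRAINTS

In this section, we turn AC2 into a constraint problem and show how to remove a variable from such a problem.

A *constraint* on a set $Y$ of variables is a Boolean function on $D(Y)$, stored as a truth table. A *menu* with *scope* $Y$ is a set of pairs $(\alpha,\beta)$ of constraints on $Y$, called *options*. A *selection* from a list of menus picks one option from each. It *succeeds* if its first components are jointly satisfiable and its second components are not. The list is *solvable* if some selection succeeds.

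### 3.1 ENCODING WEAK CAUSES

Intuitively, first components describe the assignment in AC2(a), and second components describe a counterexample to AC2(b).

Let $K$ be the set of variables outside $X$ that lie on a path from $X$ to a variable of $\phi$. The list $\mathcal L_X$ contains the menu $\{(\neg\phi,\neg\phi)\}$, whose scope consists of the variables of $\phi$. It also contains one menu for each $A\in V$, with the following options, where $c$ ranges over $D(A)$:

$$
\begin{array}{ll}
(A=c,\ \ A=a(A)) & \text{if } A\in X,\\[2pt]
(A=c,\ \ A=c) & \text{if } A\notin X,\\[2pt]
(A=f_A,\ \ A\in\{f_A,\,a(A)\}) & \text{in addition, if } A\in K.
\end{array}
$$

We call the last option *free*. The scope of the menu of $A$ consists of $A$ and its parents if $A\in K$, and of $A$ alone otherwise.

The first lemma says that this list captures AC2.

**Lemma 3.1** *Suppose that AC1 holds. Then AC2 holds iff $\mathcal L_X$ is solvable.*

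**Proof.** First offer the free option to every $A\notin X$. A selection is then given by a triple $(\bar x,W,w)$: the constants $c$ chosen on $X\cup W$ are $\bar xw$, and all other variables are free. Leave aside the menu of $\phi$ for the moment. The first components have the single solution $b=V_{\bar xw}(u)$. The solutions of the second components are exactly the assignments $V_{xw\hat Z(u)}(u)$ of AC2(b). Indeed, each of these is a solution, and any solution $v$ arises from $\hat Z=\{A\notin X\cup W\mid v(A)=a(A)\}$. Adding $(\neg\phi,\neg\phi)$, we see that the selection succeeds iff $(\bar x,W,w)$ satisfies (a) and (b).

It remains to show that free options outside $K$ are unnecessary. In a successful selection, replace each of them by $(A=b(A),\,A=b(A))$. Then $b$ still satisfies the first components. Let $v$ satisfy the new second components of all variables, so that $v$ agrees with $b$ outside $X\cup K$. We must show that $v$ satisfies $\phi$. Let $H$ be the set of variables with a path to a variable of $\phi$. If the option of $A\in H$ was replaced, then $A$ is not reachable from $X$. So no parent of $A$ lies in $X\cup K$, and
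$$v(A)=b(A)=f_A(b)=f_A(v).$$
Thus $v$ satisfies the old second components of all $A\in H$. Now recompute the originally free variables outside $H$ from their equations, in topological order. Since $H$ is closed under parents, the result satisfies the old second components of all variables, and hence satisfies $\phi$. No variable of $\phi$ was changed, so $v$ satisfies $\phi$ too. □

**Example 3.1** *(arsonists continued)* For the cause $A_1=1$ of $B=1$, we have $K=\{B\}$. Select $(A_1=0,\,A_1=1)$, $(A_2=0,\,A_2=0)$, and the free option of $B$. The first components are consistent with $B\ne1$, whereas the second force $B=1$. So the selection succeeds. □

### 3.2 ELIMINATING VARIABLES

We use two operations on a list of menus.

- *Merge:* replace two menus by one, on the union of their scopes. Its options are all $(\alpha\wedge\alpha',\,\beta\wedge\beta')$ with $(\alpha,\beta)$ in the first menu and $(\alpha',\beta')$ in the second.
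- *Project:* if $A$ lies in the scope of just one menu, replace each option $(\alpha,\beta)$ of that menu by $(\exists A\,\alpha,\ \exists A\,\beta)$, and drop $A$ from its scope.

To *eliminate* $A$, we merge the menus whose scopes contain $A$, two at a time, and then project. The second lemma says that this decides solvability efficiently as long as scopes stay small.

**Lemma 3.2** *Fix $d$ and $t$. Suppose we are given a list of menus with domains of size at most $d$, and an order of eliminating all variables in which no scope ever has more than $t$ members. Then solvability can be decided in polynomial time.*

**Proof.** Merging preserves solvability because it only regroups conjunctions. Projecting preserves it because, if $\gamma$ does not mention $A$, then $\gamma\wedge\delta$ is satisfiable iff $\gamma\wedge\exists A\,\delta$ is. So eliminate all variables and merge the remaining menus. This leaves one menu with empty scope, which is solvable iff it contains $(\mathit{true},\mathit{false})$.

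Each operation removes a menu or a variable. Every menu is a *set* of pairs of truth tables with at most $d^t$ rows, so it has at most $4^{d^t}$ options. We therefore perform linearly many operations on menus of constant size. □

## 4 DECOMPOSABLE CAUSAL GRAPHS

In this section, we apply the two lemmas to the class of models studied in [5], whose definition we first recall.

Call $A$ *intermediate* if it lies on a path from $X\setminus\{A\}$ to a variable of $\phi$. The *relevant* variables are those of $X$, those of $\phi$, the intermediate variables, and the parents of intermediate variables. They induce the subgraph $G^\phi_X(M)$ of $G_V(M)$.

Let $G$ be either of these graphs. A *decomposition* of $G$ with respect to $X$ and $\phi$ is a sequence $((T^0,S^0),\dots,(T^k,S^k))$ with the following properties, where $S^{-1}=T^{k+1}=\emptyset$ and $0\le i\le k$:

**D1.** The *blocks* $T^0,\dots,T^k$ partition the vertices of $G$.

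**D2.** $S^i\subseteq T^i$.

**D3.** $T^0$ contains the variables of $\phi$, and $X\subseteq S^k$.

**D4.** No arrow, in either direction, joins $(T^0\cup\dots\cup T^i)\setminus S^i$ and $T^{i+1}\cup\dots\cup T^k$.

**D5.** Arrows starting in $S^i$ end in $(T^i\setminus S^i)\cup S^{i-1}$.

**D6.** Arrows ending in $S^i$ start in $T^{i+1}$.

By D4, an arrow between different blocks joins some $S^i$ and $T^{i+1}$, and D5 fixes its direction. Hence:

$$\text{Every arrow between different blocks goes from some } T^{i+1} \text{ to } S^i. \tag{1}$$

The *width* of the decomposition is the size of its largest block.

**Remark.** In [5], the width bound is printed for $i\ge1$ only. It has to include $T^0$, since otherwise the theorem would imply $\mathrm P=\mathrm{NP}$. To see this, let $\psi$ be a propositional formula, and let $V$ consist of its variables and a new binary variable $X$, all with the constant equation $1$. Then $X=1$ is a weak cause of $(X=1)\vee\neg\psi$ iff $\psi$ is satisfiable, and $((V,\{X\}))$ is a decomposition with $k=0$.

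### 4.1 CAUSES

The main theorem now follows by eliminating the blocks in order.

**Theorem 4.1 ([5, Theorem 5.2])** *Fix $d$ and $l$. Suppose we are given $M$, $X$, $x$, $u$, $\phi$, and a decomposition of $G^\phi_X(M)$ of width at most $l$, where $|D(A)|\le d$ for all $A\in V$. Then one can decide in polynomial time whether $X=x$ is a weak cause, and whether it is an actual cause, of $\phi$ under $u$.*

**Proof.** Since $X\subseteq T^k$, there are at most $2^l$ sets $X'\subseteq X$. It suffices to decide for each of them whether $X'=x|X'$ is a weak cause. We check AC1 by computing $a$. By Lemma 3.1, it remains to decide whether $\mathcal L_{X'}$ is solvable.

Every variable with a free option in $\mathcal L_{X'}$ is intermediate, so it and its parents are relevant. Hence an irrelevant variable occurs only in its own menu, whose scope is a singleton. By (1) and D3, every other scope lies in some $T^i\cup T^{i+1}$. In particular, the list can be built in polynomial time.

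Eliminate the irrelevant variables, then those of $T^0$, then those of $T^1$, and so on. When $A\in T^i$ is reached, the earlier blocks are gone. So all scopes containing $A$ lie in $T^i\cup T^{i+1}$, and so does their union. Thus no scope ever has more than $2l$ members, and Lemma 3.2 applies. □

### 4.2 EXPLANATIONS

Let $\mathcal C$ be an explicitly listed set of contexts. Following [8, 5], $X=x$ is an *explanation* of $\phi$ relative to $\mathcal C$ if:

**EX1.** $\phi$ holds in all contexts of $\mathcal C$.

**EX2.** $X=x$ is a weak cause of $\phi$ in every context of $\mathcal C$ where it holds.

**EX3.** No $X'=x|X'$ with $X'\subsetneq X$ satisfies EX2.

**EX4.** $X=x$ holds in some but not all contexts of $\mathcal C$.

Assume EX1, and let $P$ be a polynomial-time computable probability function on $\mathcal C$. Suppose there is a largest $\mathcal C'\subseteq\mathcal C$ relative to which $X=x$ is an explanation. Then the *explanatory power* of $X=x$ is $P(\mathcal C'\mid X=x)$. We call $X=x$ a *partial* (resp., *$\alpha$-partial*) *explanation* if its power is defined and positive (resp., at least $\alpha$).

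All these notions reduce to the tests already carried out.

**Corollary 4.2 ([5, Theorems 5.3 and 5.4])** *Under the hypotheses of Theorem 4.1, explanations, partial explanations, and $\alpha$-partial explanations can be recognized, and explanatory power computed, in polynomial time.*

**Proof.** The proof of Theorem 4.1 tests every $X'\subseteq X$. Running it for each $u\in\mathcal C$ decides EX1–EX4. Let $\mathcal C^*$ result from deleting the contexts that violate EX2. Every subset relative to which $X=x$ is an explanation lies in $\mathcal C^*$, and EX3 and EX4 persist when contexts are added. So $\mathcal C'$ exists iff $X=x$ is an explanation relative to $\mathcal C^*$, and then $\mathcal C'=\mathcal C^*$. The power is a quotient of two sums over listed contexts. □

### 4.3 THE RELATIONS $R^i$

We have not needed the characterization in [5], but it is of independent interest because it assumes no bounds. We derive it by solving its recursion in closed form.

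Fix a decomposition of $G_V(M)$. Write $[y\langle z]$ for the union of assignments $y$ and $z$ in which $z$ prevails on common variables. For $W\subseteq T^0$ and $w\in D(W)$, put $E=S^0\setminus W$ and

$$
\begin{aligned}
\boldsymbol p&=\{p\in D(E)\mid \neg\phi_{pw}(u)\},\\
\boldsymbol q&=\{q\in D(E)\mid \phi_{[q\langle\hat Z(u)]w}(u)\text{ for all }\hat Z\subseteq T^0\setminus(S^k\cup W)\}.
\end{aligned}\tag{2}
$$

The resulting triples $(\boldsymbol p,\boldsymbol q,E)$ form $R^0$. For $i\ge1$, the triples of $R^i$ are obtained by choosing $W\subseteq T^i$, $w\in D(W)$, and $(\boldsymbol p',\boldsymbol q',E')\in R^{i-1}$, and putting $E=S^i\setminus W$ and

$$
\begin{aligned}
\boldsymbol p&=\{p\in D(E)\mid E'_{pw}(u)\in\boldsymbol p'\},\\
\boldsymbol q&=\{q\in D(E)\mid E'_{[q\langle\hat Z(u)]w}(u)\in\boldsymbol q'\text{ for all }\hat Z\subseteq T^i\setminus(S^k\cup W)\}.
\end{aligned}\tag{3}
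$$

The last of these relations determines whether $X=x$ is a weak cause.

**Theorem 4.3 ([5, Theorem 5.1])** *$X=x$ is a weak cause of $\phi$ under $u$ iff AC1 holds and $R^k$ contains a triple $(\boldsymbol p,\boldsymbol q,X)$ with $\boldsymbol p\ne\emptyset$ and $x\in\boldsymbol q$.*

**Proof.** Put $V^i=T^0\cup\dots\cup T^i$. We claim that $R^i$ is given by the definition of $R^0$ with $(V^i,S^i)$ in place of $(T^0,S^0)$. This is trivial for $i=0$, so let $i\ge1$ and assume it for $i-1$.

Let $E'\subseteq S^{i-1}$. Let $s$ be an intervention within $T^i$, and $r$ an intervention within $V^{i-1}$ that sets all of $S^{i-1}\setminus E'$. Then
$$\phi_{sr}(u)\iff\phi_{[E'_s(u)\langle r]}(u).\tag{4}$$
Indeed, by (1) and D6, no proper ancestor of a variable in $S^{i-1}$ lies in $V^{i-1}$, so both interventions give $S^{i-1}$ the same values. By (1), these values and $r$ determine the values on $V^{i-1}$.

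Given $W\subseteq V^i$ and $w\in D(W)$, use the subscripts $1$ and $0$ for the parts in $T^i$ and $V^{i-1}$, and likewise for $\hat Z$. Let $(\boldsymbol p',\boldsymbol q',E')\in R^{i-1}$ be the triple of $(W_0,w_0)$. Apply (4) with $(s,r)=(pw_1,\,w_0)$, and with $(s,r)=([q\langle\hat Z_1(u)]w_1,\ \hat Z_0(u)w_0)$ for all $\hat Z_0$ and $\hat Z_1$. This turns conditions (2) for $(W,w)$ on $V^i$ into conditions (3) for $(W_1,w_1)$ and $(\boldsymbol p',\boldsymbol q',E')$. The two parts of $(W,w)$ range independently, so the claim follows.

For $i=k$, the stated condition on $R^k$ thus says that AC2 holds with some $W\supseteq S^k\setminus X$. This is no restriction. Variables of $S^k\setminus X$ have no parents, so any that are missing from $W$ can be added with their actual values. □

## 5 BOUNDED TREEWIDTH

In Theorem 4.1, the chain served to supply an elimination order. We now allow any order that keeps scopes small.

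The *interaction graph* of $M$, $X$, and $\phi$ is the undirected graph on $V$ that joins two variables if they share a scope in $\mathcal L_X$. To eliminate a vertex from a graph, one makes its neighbors pairwise adjacent and deletes it. A graph has *treewidth* at most $t$ iff its vertices can be eliminated so that each has at most $t$ neighbors when deleted. For fixed $t$, one can test this and find such an order in polynomial time [1].

This gives a class of tractable instances that can also be recognized efficiently.

**Theorem 5.1** *Fix $d$ and $t$. If all endogenous domains have size at most $d$ and the interaction graph has treewidth at most $t$, then one can decide in polynomial time whether $X=x$ is a weak cause of $\phi$ under $u$.*

**Proof.** Find an order as above, and follow it in both the graph and $\mathcal L_X$. Every scope is initially a clique. When $A$ is eliminated, the merged scope lies among $A$ and its neighbors. So it has at most $t+1$ members, and after projection it is again a clique. Now apply Lemmas 3.1 and 3.2. □

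The same holds for actual causes, since these are exactly the weak causes with $|X|=1$ [4].

The order in Theorem 4.1 shows that width $l$ implies treewidth at most $2l-1$. An example of Hopkins [10] shows that there is no converse. Take a chain of $n$ variables from $X$ to $Y$, add the arrow $X\to Y$, and let $\phi$ be $Y=y$. The interaction graph has treewidth at most $2$. But (1) and D3 force $k\le1$, so every decomposition has width at least $n/2$.

## 6 SUMMARY AND OUTLOOK

Condition AC2 asks for local choices that make one constraint system satisfiable and another unsatisfiable. Ordinary variable elimination, applied to sets of pairs of constraints, decides whether such choices exist. This proves the tractability theorem of Eiter and Lukasiewicz and extends it to bounded treewidth.

The bound $4^{d^t}$ on the size of a menu is doubly exponential in the size of its scope. It would be useful to know which restrictions on the structural equations keep menus substantially smaller.
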